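\documentclass[leqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\Y}{\mathcal Y}

\begin{document}

\title[Raking by deletion]{Raking by deletion: Exact population samples from biased categorical data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{contingency table; iterative proportional fitting; selection bias; rejection sampling; Bernoulli factory}

\begin{abstract}
Biased data are routinely weighted to known marginal distributions, but the result cannot be analysed as a random sample. We show that the marginals suffice to select from the data a subsample which is exactly i.i.d.\ from the population. Both the selection factors and the joint population law are unknown. For bounded multiplicative selection factors and marginals that are not nearly collinear, $m$ population records cost $Wm+\widetilde O(\sqrt{mJ}+J)$ biased records. Here $Wm$ is the cost of rejection sampling with known weights, and $1/J$ is the smallest marginal probability. The first term is optimal, and the remainder is optimal up to logarithms. In particular, almost all cells of the contingency table may be empty. Averaging over the selection yields nearly unbiased and efficient weights with almost as many categories per marginal as observations.
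\end{abstract}
\maketitle

\section{Introduction}

Surveys and accident registers usually over-represent some groups. Official statistics often supply the true distribution of several variables, though only for one variable at a time. The standard response is raking, or iterative proportional fitting (IPF), which goes back to Deming and Stephan (1940). The records are reweighted to match each marginal in turn.

Niebuhr and Trabs (2016) quantified the gain from weighting to one marginal. They also warned against the common practice of treating weighted or cloned records as independent observations. That practice shows what users would like to have, namely a genuine random sample from the population, to which every test, confidence set and learning algorithm applies unchanged. This paper asks whether such a sample can be obtained, and how much of the data must be given up for it.

If the weights $w$ were known, the rejection method of von Neumann (1951) would deliver one population record for every $W=\max w$ biased ones. Estimated weights give the wrong law, and the error accumulates over the sample. Moreover, with two or more marginals even the target table is unknown. It is the limit of IPF applied to the true table of the biased data, which may have far more cells than there are observations.

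We prove that exact sampling is nevertheless possible, at asymptotically the same cost as with known weights. The main observation is that one IPF iteration on the \emph{unknown true table} can be carried out exactly on the sample, by filling random quotas. Little is lost in such a step, so logarithmically many steps can be chained. The remaining error is a tiny analytic function of the table. It is removed by a correction that is almost never called.

Ireland and Kullback (1968) and Little and Wu (1991) study raking in fixed tables, the latter under selection bias. For samples without selection bias, Bickel, Ritov and Wellner (1991) construct efficient estimators and Albertus and Berthet (2019) analyse the raked empirical process. The finite sample risk bound of Liu, Mehta, Pal and Harchaoui (2024) requires at least of order $J^3$ observations for $J\times J$ tables. All of this work concerns estimation. Thams, Saengkyongam, Pfister and Peters (2021) imitate a target sample of size $o(\sqrt n)$ by resampling with known or sufficiently accurate weights, and Block and Polyanskiy (2023) study approximate rejection sampling with known weights. Bernton, Heng, Doucet and Jacob (2019) approximate IPF iterates by simulation. The general idea of repairing a source by means of structural knowledge is that of the sampling correctors of Canonne, Gouleakis and Rubinfeld (2018).

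Exact simulation of a function of an unknown law is the Bernoulli factory problem of Keane and O'Brien (1994) and Nacu and Peres (2005). In that language we construct a factory for matrix and tensor scaling which has the optimal rate and a start-up cost nearly linear in the side length. We are not aware of an earlier sampler for this problem with either property.

Section~\ref{one} treats a single marginal and introduces the quota step. Section~\ref{tables} presents the sampler and the lower bounds, and Section~\ref{est} derives the adjusted estimators. Conclusions are drawn in Section~\ref{concl}. The proofs are collected in Section~\ref{proofs}.

\section{One known marginal}\label{one}

A record $Z$ takes values in an arbitrary measurable space and has a category $Y=Y(Z)\in\{1,\dots,J\}$. A \emph{stream} is an infinite sequence of records. Let $\nu$ be a strictly positive distribution on the categories.

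The \emph{quota step} for $(Y,\nu)$ draws i.i.d.\ labels from $\nu$, independently of its input stream. For each label in turn, it outputs the first unused input record of that category.

\begin{lemma}\label{quota}
Let the input be i.i.d.\ with law $R$, where $R(Y=j)>0$ for all $j$. Then the output of the quota step is i.i.d.\ with law $\sum_j\nu(j)R(\,\cdot\mid Y=j)$.
\end{lemma}

Indeed, the subsequences of the input belonging to the different categories are independent i.i.d.\ sequences with laws $R(\,\cdot\mid Y=j)$. Given the labels, the outputs are therefore independent and have these conditional laws. The lemma is just stratified sampling with multinomial allocation. Its use here is that the output is again i.i.d., so that the step can be iterated. Fixed quotas would not allow this.

A \emph{thinning step} keeps each record $z$ independently with some probability $\alpha(z)$. Its output is i.i.d.\ with law proportional to $\alpha R$. Writing $Rf=\int f\,dR$, we define the \emph{loss factor} of a thinning step as $1/R\alpha$, and that of a quota step as $\max_j\nu(j)/R(Y=j)$. In a chain of steps, each step reads its input only as far as needed.

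\begin{lemma}\label{chain}
Consider a chain of $I$ quota or thinning steps applied to an i.i.d.\ source. Let $\Lambda$ be the product of the loss factors, and let all label probabilities be at least $\nu_*\in(0,1]$. The number $H(x)$ of source records read for the first $x$ outputs satisfies, for all $s\ge1$,
\[
\Pr\Big(\sqrt{H(x)}>\sqrt\Lambda\,\big(\sqrt x+2I\sqrt{s/\nu_*}\big)\Big)\le I\nu_*^{-1}e^{-s}.
\]
\end{lemma}

\begin{remark}
In the accident data of Niebuhr and Trabs (2016), slight injuries make up $78.0\%$ of the sample and $89.6\%$ of the population. The other two categories are over-represented. With these proportions the loss factor is $1.15$, so that in the long run $87\%$ of the records can be kept.
\end{remark}

\section{Contingency tables}\label{tables}

Now let each record carry $K$ categorical variables $Y_k\in\{1,\dots,J_k\}$, and let $\Y$ be the grid of all combinations of categories. The population law $P$ is unknown except for the marginals $\nu_1,\dots,\nu_K$ of these variables. Put $\nu_*=\min_{k,j}\nu_k(j)>0$. Let $\A$ be the space of additive functions $u(y)=\sum_ku_k(y_k)$ on $\Y$, with norm $\|u\|=\max_{y\in\Y}|u(y)|$. Functions on $\Y$ are also regarded as functions of the record.

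The source is an i.i.d.\ stream with unknown law $Q$. We assume the selection model behind raking, with bounded factors:
\begin{equation}\label{model}
dP=w\,dQ,\qquad \log w\in\A,\qquad \|\log w\|\le B.
\end{equation}
Thus $P$ is the information projection of $Q$ onto the laws with the given marginals (Csisz\'ar 1975). Set $W=\max_{y\in\Y}w(y)$. We further assume that the variables are not nearly collinear:
\begin{equation}\label{angle}
\sum_{k=1}^K\Var_P u_k(Y_k)\le\kappa\Var_P\Big(\sum_{k=1}^Ku_k(Y_k)\Big)\quad\text{for all }u_1,\dots,u_K.
\end{equation}
For $K=2$ this says that the maximal correlation is at most $1-1/\kappa$. We treat two cases, each with its own exponent $p$:
\begin{itemize}
\item[(a)] $K$ is arbitrary, and $P(Y_k=i,Y_l=j)\le\kappa\,\nu_k(i)\nu_l(j)$ for all $k\ne l$ and all $i,j$. Here $p=3$.
\item[(b)] $K=2$, with no further condition. Here $p=6$.
\end{itemize}
Fix $B>0$, $\kappa\ge1$ and one of the cases, and call the pairs $(P,Q)$ satisfying these conditions \emph{admissible}. Structural zeros are allowed, and nothing is assumed about the rest of the record. Positive constants $c,C,C_0,\dots$ depend only on $K,B,\kappa$.

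A \emph{sampler} reads the source sequentially and, using independent randomization, outputs records that it has read, each at most once. It knows the marginals, $B$, $\kappa$ and the case. Let $N_m$ be the number of records read when the $m$th output is made.

\begin{theorem}\label{main}
There is a sampler whose output stream is exactly i.i.d.\ with law $P$ for every admissible pair $(P,Q)$. For all $m\ge1$ it satisfies
\[
\E\,(N_m-Wm)_+\le C\big(\sqrt{m\Delta}+\Delta\big),\qquad\text{where }\ \Delta=\nu_*^{-1}\log^p(2m/\nu_*).
\]
\end{theorem}

Suppose that each marginal has about $J$ categories of comparable probability. The cost is then at most $(1+o(1))Wm$ as soon as $m\gg J\log^pJ$, although the table has about $J^K$ cells. For a dataset of fixed size, Markov's inequality for the event $\{N_m>n\}$ gives the following consequence.

\begin{corollary}
Let $0<\eta<1$ and fix $m\le(1-\eta)n/W$. From $n$ records with law $Q$ one can select $m$ records whose joint law is within total variation distance $C\eta^{-1}\sqrt{\log^p(2n)/(n\nu_*)}$ of $P^{\otimes m}$.
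\end{corollary}

Hence the level of any test and the coverage of any confidence set for random samples carry over, up to this error. The next result shows that Theorem~\ref{main} is nearly sharp, even for samplers that know $P$.

\begin{theorem}\label{lower}
Fix $P$. Consider a sampler which, for every $Q$ satisfying \eqref{model}, almost surely makes $m$ outputs, and these have law $P^{\otimes m}$.
\begin{itemize}
\item[(i)] We have $\E N_m\ge m\,w(y)$ for each cell $y$ of positive probability. In particular, $\E N_m\ge Wm$ if there are no structural zeros.
\item[(ii)] If $\nu_1$ is uniform on $J\ge2$ categories and $Q=P$, so that $W=1$, then $\E N_m\ge m+c(\sqrt{mJ}+J)$.
\item[(iii)] Let $Q=P$ be the $2\times2$ table with uniform marginals and off-diagonal entries $\varepsilon>0$. Then $\E N_m\ge(1-(1-2\varepsilon)^m)/\varepsilon$, which tends to $2m$ as $\varepsilon\to0$.
\end{itemize}
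\end{theorem}

By (iii), condition \eqref{angle} cannot be dropped from Theorem~\ref{main}.

We now describe the sampler. It works in blocks. For a block size $\mu\ge3$ put
\begin{equation}\label{par}
\ell=\log\mu,\qquad a=C_0\sqrt{\frac{\ell^p}{\mu\nu_*}},\qquad \gamma=\mu^{-4},
\end{equation}
where $C_0$ is a large constant. We only use sizes with $a\le1$, so that $\mu$ is large and $\nu_*^{-1}\le\mu$. The number $L\le C_1\ell$ of iterations is supplied by Lemma~\ref{corr} below. Let $k(1),k(2),\dots$ run cyclically through $1,\dots,K$. A block uses a pilot sample of $\mu$ records and a source independent of the pilot.

\medskip\noindent
\emph{Step 1: rough weights.} Split the pilot into $L$ batches of size $\lfloor\mu/L\rfloor$, with empirical laws $\hat Q_t$. Starting from $v^0=0$, set
\[
v^t(y)=v^{t-1}(y)-\log\frac{\hat Q_t\big(e^{v^{t-1}}1_{\{Y_k=y_k\}}\big)}{\nu_k(y_k)},\qquad k=k(t).
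\]
Put $v=v^L$. If one of the numerators vanishes or $\|v^L\|>B+1$, put $v=0$ instead.

\smallskip\noindent
\emph{Step 2: thinning.} Thin the source with $\alpha=e^{v-\max v}$. Let $R_0\propto e^vQ$ be the resulting law.

\smallskip\noindent
\emph{Step 3: raking by deletion.} For $t=1,\dots,L$, apply the quota step for $(Y_{k(t)},\nu_{k(t)})$. By Lemma~\ref{quota}, the $t$th stream is i.i.d.\ given the pilot, and its law $R_t$ is the $t$th IPF iterate of $R_0$.

\medskip
The last step needs a very small unbiased estimator of the remaining error.

\begin{lemma}\label{corr}
One can choose $L\le C_1\ell$ such that the following holds. For every $v\in\A$ with $\|v\|\le B+1$ and every $y\in\Y$, there is a randomized estimator $T_{v,y}$ which uses at most $C$ source records on average. It always satisfies $|T_{v,y}|\le\gamma$. For every admissible pair under which $y$ has positive probability,
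\[
\E\,T_{v,y}=\frac{dP}{dR_L}(y)-1.
\]
\end{lemma}

\noindent
\emph{Step 4: correction.} Keep a record of stream $L$ that lies in cell $y$ if a uniform random number is at most $(1-\gamma)(1+T_{v,y})$. The estimator is computed from fresh source records. Since this threshold lies in $[1-2\gamma,1]$, it is computed only if the uniform number exceeds $1-2\gamma$. The block ends after $\mu$ outputs.

\medskip
Let $\mu_0\ge3$ be the least integer such that $a\le1$ for all $\mu\ge\mu_0$. The sampler reads $\mu_0$ records and then runs blocks of sizes $\mu_i=2^i\mu_0$, $i=0,1,\dots$. Block $i$ takes the first $\mu_i$ records of the source as its pilot, and the unread records as its source. The pilot has already been read by then, because $\mu_0+\sum_{j<i}\mu_j=\mu_i$.

\begin{remark}
Theorem~\ref{main} counts records, and we make no claim about the time needed to compute $T_{v,y}$. Steps 1--3 need only counting and queues. Omitting Step 4 changes the law of a block by at most $\mu^{-3}$ in total variation.
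\end{remark}

\section{Adjusted estimators}\label{est}

For estimating a mean, a single selection wastes information. Averaging over the selection recovers it. Given i.i.d.\ records $Z_1,\dots,Z_n$ with law $Q$, let $\mu=\lfloor e^{-B}n/4\rfloor$. Put the records in random order, use the first $\mu$ as pilot and the others as source, and run Steps 1--3 until there are $\mu$ outputs. If the data run out, output the pilot. Define
\[
\omega_s=\frac1\mu\Pr(\text{record $s$ is output}\mid Z_1,\dots,Z_n),\qquad \tilde Ph=\sum_{s=1}^n\omega_sh(Z_s).
\]
The weights are nonnegative, sum to one and do not depend on $h$. They are the limiting clone frequencies when the outputs of many runs are pooled. Let $h^\perp$ be the residual of $h$ after orthogonal projection onto $\A$ in $L^2(P)$.

\begin{theorem}\label{eff}
Let $(P,Q)$ be admissible, $n\ge3$ and $n\nu_*\ge C\log^pn$. For every measurable $h$ with $|h|\le1$ we have $|\E\tilde Ph-Ph|\le Cn^{-4}$ and
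\[
n\,\E\Big(\tilde Ph-Ph-\frac1n\sum_{s=1}^n(wh^\perp)(Z_s)\Big)^2\le C\sqrt{\frac{\log^pn}{n\nu_*}}.
\]
In particular, $n\E(\tilde Ph-Ph)^2=P\big(w(h^\perp)^2\big)+o(1)$ uniformly if $n\nu_*/\log^pn\to\infty$.
\end{theorem}

The leading term is the classical efficient variance, which raking attains in a fixed table. For $K=1$, $Q=P$ and $h=1_{\{X=i\}}$ it equals $p_{i\cdot}-\sum_jp_{ij}^2/p_{\cdot j}$, the variance found by Niebuhr and Trabs (2016). Theorem~\ref{eff} attains the efficient variance with several marginals, unknown selection bias and $o(n/\log^pn)$ categories of comparable probability per marginal.

\section{Conclusions}\label{concl}

Under \eqref{model} and the stated dependence conditions, known marginals are asymptotically as useful for producing a population sample as the true weights. This remains so when the contingency table is much too sparse to be estimated. The powers of the logarithm in our bounds are not claimed to be optimal. We also leave open whether \eqref{angle} alone suffices for three or more marginals, and how the cost behaves when $K$ grows.

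\section{Proofs}\label{proofs}

\subsection*{Proof of Lemma~\ref{chain}}
Let $S$ be binomial with mean $\sigma$. Let $D$ be independent of $S$ and either binomial or constant, with mean $0<\tau\le\sigma$. Choosing $e^\theta=\sqrt{\sigma/\tau}$ gives
\[
\Pr(D>S)\le\exp\big(\tau(e^\theta-1)+\sigma(e^{-\theta}-1)\big)=\exp\big(-(\sqrt\sigma-\sqrt\tau)^2\big).
\]
For a step with loss factor $\lambda$ and a number $m$ of outputs, put
\begin{equation}\label{sizes}
m'=\Big\lceil\lambda\big(\sqrt m+\sqrt{s/\nu_*}\big)^2\Big\rceil .
\end{equation}
In a quota step, let $S_j$ count category $j$ among the first $m'$ inputs, and let $D_j$ count it among the first $m$ labels. Then $\sqrt{\E S_j}-\sqrt{\E D_j}\ge\sqrt s$, so $\Pr(D_j>S_j)\le e^{-s}$. Thus $m'$ inputs suffice for $m$ outputs, except with probability $e^{-s}/\nu_*$. The same holds for a thinning step, with $D=m$.

Since $\lambda\ge1$, we have $\sqrt{m'}\le\sqrt\lambda(\sqrt m+2\sqrt{s/\nu_*})$. Apply \eqref{sizes} backwards along the chain, starting from $x$, and take a union bound.\qed

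\subsection*{Stability of the IPF iteration}
Let $\Pi_k=P[\,\cdot\mid Y_k]$ and $\Phi_ku=u-\log\Pi_ke^u$ for $u\in\A$. Fitting marginal $k$ turns the law proportional to $e^uP$ into $e^{\Phi_ku}P$. The map $\Phi_k$ fixes $0$ and is $2$-Lipschitz for $\|\cdot\|$. Put $M=2B+1$.

The next lemma rests on the usual coordinate descent argument for IPF, cf.\ Carlier (2022) and Eckstein and Lakhal (2025). We give the proof because we need sup-norm bounds that are uniform in the table.

\begin{lemma}\label{stab}
There are constants $A\ge1$ and $\rho<1$ with the following properties. Let $\|u^0\|\le M$ and $u^t=\Phi_{k(t)}u^{t-1}$.
\begin{itemize}
\item[(i)] In case (a), $\|u^t\|\le A\rho^t\|u^0\|$. In case (b), $\|u^t\|\le A\min(1,\rho^t\nu_*^{-1/2})\|u^0\|$.
\item[(ii)] On the additive functions in $L^2(P)$, the operator $(1-\Pi_{k(1)})\cdots(1-\Pi_{k(t)})$ has norm at most $A\rho^t$.
\item[(iii)] Let $\tilde u^0=u^0$ and $\tilde u^t=\Phi_{k(t)}\tilde u^{t-1}+\xi_t$, where $\xi_t$ depends only on $y_{k(t)}$ and $\|\xi_t\|\le\xi\le1/A$. In case (a), $\|\tilde u^t\|\le A(\rho^t+\xi)$. In case (b), $\|\tilde u^t-u^t\|\le5t\xi$.
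\end{itemize}
\end{lemma}

\begin{proof}
Write $u=Pu+\sum_ku_k$ with $\nu_ku_k=0$, and put
\[
|u|^2=\sum_k\nu_k(u_k^2),\qquad F(u)=\log Pe^{u-Pu}\ge0.
\]
Both depend only on the centred components. By Jensen's inequality, $\Phi_k$ minimizes $F$ over the $k$th component. Hence $F(u^t)\le F(u^0)\le2M$. For $t\ge1$ and $k=k(t)$ we have $\Pi_ke^{u^t}=1$, which gives
\begin{equation}\label{upd}
Pu^t=-F(u^t),\qquad u^t_k=F(u^t)-\log\Pi_k\exp\sum_{l\ne k}u^t_l .
\end{equation}

\emph{The iterates are bounded.} Write $\osc=\max-\min$, so that $\osc u=\sum_k\osc u_k$. For $t\geq 1$ we have $Pe^{u^t}=1$ and thus $\|u^t\|\le\osc u^t$. In case (b), \eqref{upd} shows that the oscillation of the updated component is at most that of the other component. Therefore $\|u^t\|\le4\|u^0\|$.

In case (a) we have
\begin{equation}\label{smooth}
\|\Pi_kf\|\le\kappa\,\nu_l|f|\quad\text{for functions $f$ of $Y_l$, $l\neq k$.}
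\end{equation}
On tuples of centred components define $(Gu)_k=\sum_{l\ne k}\Pi_ku_l$. By \eqref{angle}, $\langle u,(1+G)u\rangle=\Var_Pu\ge|u|^2/\kappa$, so $(1+G)^{-1}$ has norm at most $\kappa$. For an iterate $u$, the components of $\beta=(1+G)u$ are $\Pi_k(u-Pu)$. Their $L^1$ norms are at most
\[
P|u-Pu|=2P(u-Pu)_+\le2e^{F(u)}\le C.
\]
By \eqref{smooth}, $|G\beta|\le C$. The identity $(u_k)_k=\beta-(1+G)^{-1}G\beta$ now gives $\nu_k|u_k|\le C$ for all $k$.

Jensen's inequality and \eqref{smooth}, applied in \eqref{upd}, bound each updated component from above by a constant. The initial components are bounded by $2M$. So all components are bounded from above at all times, and then \eqref{upd} bounds them from below as well. In both cases we obtain $\|u^t\|\le M'$ for a constant $M'$.

\emph{Geometric decay.} The Hessian of $F$ at $u$ in direction $f$ is the variance of $f$ under the law proportional to $e^uP$. On $\{\|u\|\le M'\}$ it lies between $c|f|^2$ and $C|f|^2$, by \eqref{angle}. As $F$ and $\nabla F$ vanish at $0$, it follows that $c|u|^2\le F(u)\le C|u|^2$. Convexity gives $F(u)\le|\nabla F(u)||u|$, and hence $F(u)\le C|\nabla F(u)|^2$.

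The partial gradient for component $k(t)$ vanishes at $u^t$, so $F(u^{t-1})-F(u^t)\ge c|u^t-u^{t-1}|^2$. Every partial gradient vanishes at one of $u^{t+1},\dots,u^{t+K}$. Therefore
\[
F(u^{t+K})\le C|\nabla F(u^{t+K})|^2\le C\sum_{s=t+1}^{t+K}|u^s-u^{s-1}|^2\le C\big(F(u^t)-F(u^{t+K})\big).
\]
Consequently, for some $\rho<1$,
\begin{equation}\label{l2}
|u^t|\le C\rho^t|u^0|\le C\rho^t\|u^0\|.
\end{equation}
In case (b), $\osc u\le C\nu_*^{-1/2}|u|$ completes the proof of (i). In case (a), \eqref{upd} and \eqref{smooth} give $|Pu^t|+\|u^t_{k(t)}\|\le C|u^t|$. This proves (i) for $t\ge K$. The Lipschitz property covers $t<K$.

The derivative of $\Phi_k$ at $0$ is $1-\Pi_k$. Linearizing the first inequality of \eqref{l2} and using \eqref{angle} bounds the product in (ii), taken in reverse order. Passing to the adjoint gives (ii).

\emph{Perturbations.} In case (a), take a multiple $t_1$ of $K$ with $A\rho^{t_1}\le1/2$. Within $t_1$ steps, a perturbed and an unperturbed orbit with the same starting point differ by at most $2^{t_1}\xi$. If $2^{t_1+1}\xi\le M$, induction gives
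\[
\|\tilde u^{it_1}\|\le\min\big(M,\,2^{-i}M+2^{t_1+1}\xi\big).
\]
The claim follows after enlarging $A$ and $\rho$.

In case (b), $\Phi_k$ does not increase the distance $\max_l\osc(\tilde u_l-u_l)$, by \eqref{upd}. Each perturbation increases it by at most $2\xi$. Thus $\osc(\tilde u^t-u^t)\le4t\xi$. Since $Pe^{u^t}=1$ and $|\log Pe^{\tilde u^t}|\le\xi$ for $t\ge1$, the claim follows.
\end{proof}

\subsection*{Proof of Lemma~\ref{corr}}
We first construct a bounded unbiased estimator for any smooth function of a table. This part adapts the Bernstein polynomial constructions of Nacu and Peres (2005) and Holtz, Nazarov and Peres (2011), with a random level as in Rhee and Glynn (2015). We then show that the IPF error extends to a smooth function with tiny derivatives. Let $d=|\Y|\le\mu^K$.

\emph{Part 1: an unbiased estimator.} Let $f\in C^3(\mathbb R^d)$, and suppose that $|f|$ and the Euclidean norm of the third derivative of $f$ are at most $\beta$. Take $n'\ge2$ draws from a probability vector $q$, with relative frequencies $\hat q$. For $k\le n'$, let $\hat q+\zeta$ be the frequencies of a uniformly chosen subsample of size $k$, and let $f_k$ be the mean of $f(\hat q+\zeta)$ given the sample.

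Given the sample, $\zeta$ is centred. Its covariance is $1/k-1/n'$ times a matrix that does not depend on $k$. Each coordinate satisfies $\Pr(|\zeta_y|>x)\le2e^{-2kx^2}$ by Hoeffding's (1963) inequality for sampling without replacement. So the third moment of the Euclidean norm of $\zeta$ is at most $Cd^{3/2}k^{-3/2}$. By Taylor's formula, for every sample,
\[
f_k=c_1+c_2/k+O(\beta d^{3/2}k^{-3/2}),
\]
where $c_1,c_2$ depend on the sample but not on $k$.

For $i\ge0$ take $k=2^i$ and $n'=2k$, and define
\[
T_0=2f_2-f_1,\qquad T_i=2f_{2k}-3f_k+f_{k/2}\quad(i\ge1).
\]
For $i\ge1$ the terms with $c_1$ and $c_2$ cancel. Hence $|T_i|\le C\beta d^{3/2}2^{-3i/2}$ for all $i$ and all samples. The number $\E f_k$ is the mean of $f$ at the frequencies of $k$ i.i.d.\ draws, whatever $n'$ is, and it tends to $f(q)$. Thus $\sum_i\E T_i$ telescopes to $f(q)$.

Draw a level $i$ with probability $\pi_i\propto2^{-3i/2}$ and return $T=T_i/\pi_i$. Then
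\begin{equation}\label{factory}
\E T=f(q),\qquad |T|\le C\beta d^{3/2},
\end{equation}
and the expected number of draws is $\sum_i\pi_i2^{i+1}\le C$.

\emph{Part 2: analytic continuation.} For $q\in\mathbb C^d$ define rational functions of $q$ by $b_0=e^v$ and
\[
b_t(y;q)=\frac{b_{t-1}(y;q)\,\nu_k(y_k)}{\sum_{y':\,y'_k=y_k}q(y')\,b_{t-1}(y';q)},\qquad k=k(t).
\]
Fix an admissible pair, with cell probabilities $P^Y$ and $Q^Y$. Put $\varepsilon=wq-P^Y$ and $|\varepsilon|_*=\nu_*^{-1}\sum_y|\varepsilon(y)|$. Writing $b_t=we^{u^t}$, the recursion starts from $u^0=v-\log w$, which satisfies $\|u^0\|\le M$. One step is
\[
u(y)\longmapsto u(y)-\log\Big(\nu_k(y_k)^{-1}\sum_{y':\,y_k'=y_k}(P^Y+\varepsilon)(y')\,e^{u(y')}\Big).
\]
For $\varepsilon=0$ and real $u$ this is $\Phi_k$.

Let $u$ be real with $\|u\|\le AM$, and let $z$ be a complex additive function with $\|z\|+|\varepsilon|_*\le c$. At $u+z$ the argument of the logarithm is $(1+\theta)\Pi_ke^u$ with $|\theta|\le C(\|z\|+|\varepsilon|_*)\le1/2$. The step is therefore holomorphic in $(z,\varepsilon)$, and its value is within $C(\|z\|+|\varepsilon|_*)$ of $\Phi_ku$. Real orbits starting in $\{\|u\|\le M\}$ stay in $\{\|u\|\le AM\}$. By induction there is a constant $C_*>1$ with the following property:
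\begin{itemize}
\item[($*$)] If $u$ is real, $\|u\|\le M$ and $\|z\|+|\varepsilon|_*\le C_*^{-t}$, then the $t$th iterate of $u+z$ is holomorphic in $(z,\varepsilon)$. It is within $C_*^t(\|z\|+|\varepsilon|_*)$ of its value at $(0,0)$.
\end{itemize}

Choose a multiple $t_0\le C\ell$ of $K$ with $A\rho^{t_0}\nu_*^{-1/2}\le1/(4\mu)$. Let $\Psi(z,\varepsilon)$ be the result of $t_0$ steps started at $z$. By ($*$) with $u=0$, $\Psi$ is holomorphic and bounded by $1$ on the ball of radius $r_1=C_*^{-t_0}\ge\mu^{-C}$.

By Lemma~\ref{stab}(i), the derivative $\partial_z\Psi(0,0)$ has norm at most $1/(4\mu)$ on real vectors, and hence at most $1/(2\mu)$ on complex ones. Cauchy's estimate bounds the second derivative of $\Psi$ by $Cr_1^{-2}$ on the ball of radius $r_1/2$. So $\Psi$ is $\mu^{-1}$-Lipschitz in $z$ for $\|z\|,|\varepsilon|_*\le r_2:=cr_1^2/\mu$. If $|\varepsilon|_*\le r_1r_2/2$, then $\|\Psi(0,\varepsilon)\|\le r_2/2$, and $\Psi(\cdot,\varepsilon)$ is a contraction of the ball $\{\|z\|\le r_2\}$ into itself.

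For $\varepsilon=0$ we have $\|u^{i_1t_0}\|\le M\mu^{-i_1}\le r_2/2$ for some constant $i_1$. By ($*$), $\|u^{i_1t_0}\|\le r_2$ whenever $|\varepsilon|_*\le\mu^{-C}$, for a suitable $C$. Also, $|\varepsilon|_*$ is at most $e^B\mu\sqrt d$ times the Euclidean distance from $q$ to $Q^Y$. Hence there is a radius $r=\mu^{-C}$, the same for all $v$ and all admissible pairs, such that $u^{it_0}$ converges uniformly on the complex Euclidean ball of radius $r$ around $Q^Y$. For $i\ge i_1$ it is within $2r_2\mu^{i_1-i}$ of its limit.

Let $L=it_0$, where the constant $i\ge\max(i_1,5)$ is still to be chosen, and define
\[
g(q)=\lim_{j\to\infty}\frac{b_{jt_0}(y;q)}{b_L(y;q)}-1.
\]
This definition does not involve $P$ or $Q$. Let $\mathcal Q$ be the set of the tables $Q^Y$ of all admissible pairs. We have shown that $g$ is holomorphic on the complex $r$-neighbourhood of $\mathcal Q$, with $|g|\le\mu^{i_1-i}$ there. It is real at real points. At $q=Q^Y$ we have $b_t\to w$ and $R_L=b_LQ$, so that $g(Q^Y)=(dP/dR_L)(y)-1$.

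\emph{Part 3: extension.} Convolve the indicator of the real $r/4$-neighbourhood of $\mathcal Q$ with a smooth product kernel supported in the cube of half-width $r/(4\sqrt d)$. The result $\chi$ equals $1$ on $\mathcal Q$ and vanishes at distance more than $r/2$ from $\mathcal Q$. Its derivatives up to order three are bounded by $\mu^C$.

Let $f=\chi g$, extended by zero. By Cauchy's estimates, Part 1 applies to $f$ with $\beta=\mu^{C-i}$, where $C$ does not depend on $i$. For a large constant $i$, \eqref{factory} gives $|T|\le\mu^{-4}$ and $\E T=g(Q^Y)$. This proves the lemma. We note for later use that our choice also gives
\begin{equation}\label{tiny}
A\rho^L\nu_*^{-1/2}\le\mu^{-5}.
\end{equation}
\qed

\subsection*{Proof of Theorem~\ref{main}}
\emph{Exactness.} Consider one block and condition on everything that precedes it. This fixes $v$, and the unread records are i.i.d.\ with law $Q$. Whether the next record goes to Step 2 or to an estimator in Step 4 is decided before it is read. We may therefore regard these two as independent sources.

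Stream $L$ is i.i.d.\ with law $R_L$. By Lemma~\ref{corr}, Step 4 is a thinning step with acceptance probability $(1-\gamma)\,dP/dR_L$. Its output is thus i.i.d.\ with law $P$, for every value of the pilot. Hence each block is independent of the past, and the whole output is i.i.d.\ with law $P$.

\emph{The loss factors.} Let $u^0=v-\log w$, with iterates $u^t$ as in Lemma~\ref{stab}. Put $\delta_0=2\|u^0\|$ and $\delta_t=\|u^t\|$ for $t\ge1$. Then
\begin{equation}\label{delta}
|\log(dR_t/dP)|\le\delta_t,\qquad |\log(W\alpha/w)|\le\delta_0 .
\end{equation}
The product of the loss factors in Steps 2--4 therefore satisfies
\[
\Lambda\le\frac{W}{1-\gamma}\exp\Big(\delta_0+\sum_{t=0}^{L-1}\delta_t\Big).
\]
For every pilot we have $\delta_t\le2AM$, so that $\Lambda\le\mu^{C_2}$ for a constant $C_2$. Call the pilot \emph{good} if $\sum_{t=0}^L\delta_t\le a$. In that case $\Lambda\le W+Ca$. We claim that, for $C_0$ large enough,
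\begin{equation}\label{good}
\Pr(\text{the pilot is not good})\le\mu^{-C_2-4}.
\end{equation}

The functions $\tilde u^t=v^t-\log w$ from Step 1 form a perturbed orbit as in Lemma~\ref{stab}(iii). Here $e^{-\xi_t(j)}$ is the ratio of the $\hat Q_t$-mean to the $Q$-mean of $e^{v^{t-1}}1_{\{Y_{k(t)}=j\}}$. As long as $\|\tilde u^{t-1}\|\le AM+1$, this variable is bounded by $C$ and has $Q$-mean at least $c\nu_*$. The $t$th batch is independent of $v^{t-1}$ and has at least $\mu/(2L)$ elements.

The multiplicative Chernoff bound and a union bound over $j$ then give
\[
\|\xi_t\|\le\xi:=C_3\ell/\sqrt{\mu\nu_*},
\]
except with conditional probability $\mu^{-C_2-5}$. The constants $C_1,C_2,C_3$ do not depend on $C_0$. For large $C_0$, the condition $a\le1$ ensures $A\xi\le1$ and $5L\xi\le1$. Lemma~\ref{stab} then keeps $\|\tilde u^t\|\le AM+1$, so the argument continues by induction up to $t=L$.

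Outside an event of probability $\mu^{-C_2-4}$, Lemma~\ref{stab} and \eqref{tiny} thus yield $\|\tilde u^L\|\le C\xi$ in case (a) and $\|\tilde u^L\|\le CL\xi$ in case (b). For large $C_0$ this is at most $1$, so that $v=v^L$ and $u^0=\tilde u^L$. By Lemma~\ref{stab}(i), $\sum_t\delta_t$ is at most $C\xi$ in case (a) and at most $CL^2\xi$ in case (b). Both bounds are at most $C\sqrt{\ell^p/(\mu\nu_*)}$, which proves \eqref{good}.

\emph{The cost of a block.} Let $x\le\mu$, and let $H(x)$ be the number of records passed to Step 2 for the first $x$ outputs. Apply Lemma~\ref{chain} with $I=L+2$, conditionally on the pilot, and integrate the tail bound. This gives $\sqrt{H(x)}\le\sqrt\Lambda(\sqrt x+V)$ with $V\ge0$ and
\[
\E[V^2\mid\text{pilot}]\le CL^2\ell/\nu_*\le Ca^2\mu .
\]
Hence
\[
\E\big[(H(x)-Wx)_+\mid\text{pilot}\big]\le(\Lambda-W)_+\,\mu+C\Lambda a\mu .
\]
For good pilots this is at most $Ca\mu$. By \eqref{good}, the other pilots contribute at most $C\mu^{-3}$ to the mean. By Wald's identity, the estimators in Step 4 use at most $C\gamma x/(1-\gamma)\le C$ records on average. So the expected excess of the block's cost over $Wx$ is at most $Ca\mu\le C\sqrt{\mu\log^p(\mu)/\nu_*}$.

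\emph{Summation.} The first $m$ outputs involve only blocks with $\mu_i<m+\mu_0$. The block sizes grow geometrically, so
\[
\E(N_m-Wm)_+\le\mu_0+C\sqrt{(m+\mu_0)\log^p(m+\mu_0)/\nu_*}.
\]
Finally, $\mu_0\le C\nu_*^{-1}\log^p(2/\nu_*)\le C\Delta$ and $\log(m+\mu_0)\le C\log(2m/\nu_*)$.\qed

\subsection*{Proof of Theorem~\ref{lower}}
We may assume that $N=N_m$ has finite mean. For a cell or category $j$, let $S_j$ and $D_j$ be the numbers of its records that are read and output, respectively. Then $S_j\ge D_j$. For a cell $y$, Wald's identity gives $Q^Y(y)\E N=\E S_y\ge mP^Y(y)$, which is (i).

Now let $Q=P$, let $\varphi\in\A$, and let $E$ be an event of positive probability that is determined by the outputs. With $\psi(\theta)=\log Pe^{\theta\varphi}$, the law $e^{\theta\varphi-\psi(\theta)}P$ satisfies \eqref{model} for small $|\theta|$. By exactness, $E$ has the same probability under all these source laws. Changing measure up to the stopping time $N$ gives
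\[
\E\Big[\exp\Big(\theta\sum_{s\le N}\varphi(Z_s)-N\psi(\theta)\Big)\,\Big|\,E\Big]=1 .
\]
Apply Jensen's inequality, divide by $\theta$, and let $\theta$ tend to zero from either side. We obtain
\begin{equation}\label{score}
\E\Big[\sum_{s\le N}\varphi(Z_s)\,\Big|\,E\Big]=P\varphi\cdot\E[N\mid E].
\end{equation}

For (ii), take $\varphi=1_{\{Y_1=j\}}$ and condition on $D=(D_1,\dots,D_J)$. Then $\E[N\mid D]=J\,\E[S_j\mid D]\ge JD_j$ for all $j$, so that
\[
\E N\ge J\,\E\max_jD_j.
\]
If $m<J/2$, this is at least $J\ge m+J/2$, which suffices. If $m\ge J/2$, the binomial variable $D_1$ has variance $\sigma^2\ge m/(2J)\ge1/4$ and fourth central moment at most $7\sigma^4$. H\"older's inequality gives $\E|D_1-m/J|\ge\sigma/\sqrt7$. Since $\max_jD_j\ge m/J$, we get
\[
\E N-m\ge J\,\E(D_1-m/J)_+\ge c\sqrt{mJ}.
\]
This suffices, because $\sqrt{mJ}\ge J/\sqrt2$.

For (iii), take $\varphi=1_{\{Y_1=1\}}-1_{\{Y_2=1\}}$. By \eqref{score}, $S_{12}$ and $S_{21}$ have the same conditional mean given $(D_{12},D_{21})$. Therefore
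\[
\varepsilon\,\E N=\E S_{21}\ge\E\max(D_{12},D_{21})\ge1-(1-2\varepsilon)^m.
\]
\qed

\subsection*{Proof of Theorem~\ref{eff}}
The randomly ordered data are i.i.d., and we extend them to an infinite stream. By the assumption on $n$, the number $a$ in \eqref{par} is below any prescribed constant. Until the last paragraph we condition on a good pilot.

Put $s=6\ell$ and $m_L=\mu$, and obtain $m_{t-1}$ from $m_t$ by \eqref{sizes}, using the loss factor of the $t$th quota step. Then $\mu\le m_t\le m_0\le(1+Ca)\mu$. By the proof of Lemma~\ref{chain}, except with probability $\mu^{-4}$, the first $m_{t-1}$ records of stream $t-1$ supply the first $m_t$ records of stream $t$ for all $t$, and at most $2W\mu\le n/2$ source records are needed. Also $|R_Lh-Ph|\le\gamma$ by Lemma~\ref{corr}. Together with \eqref{good}, this proves the bias bound.

\emph{An idealized run.} Let list $0$ consist of the first $m_0$ records of stream $0$. Form list $t$, of length $m_t$, by the quota step from list $t-1$. Whenever category $j$ is exhausted, fill in a new independent draw from $R_{t-1}(\,\cdot\mid Y_{k(t)}=j)$. Then list $t$ is i.i.d.\ with law $R_t$, and list $L$ equals the actual output except with probability $\mu^{-4}$. Write $\Sigma_t(f)$ for the sum of $f$ over list $t$.

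Define $f_L=h-R_Lh$ and, for $t=L,\dots,1$,
\[
g_t=R_t[f_t\mid Y_{k(t)}],\qquad f_{t-1}=f_t-g_t .
\]
The laws $R_t$ and $R_{t-1}$ have the same conditional distributions given $Y_{k(t)}$. So $R_tf_t=0$ for all $t\ge0$. By \eqref{delta}, the operators $R_t[\,\cdot\mid Y_k]$ and $\Pi_k$ on $L^2(P)$ differ in norm by at most $e^{2\delta_t}-1$. Since $\sum_t\delta_t\le a$, telescoping, Lemma~\ref{stab}(ii) and \eqref{tiny} give
\begin{equation}\label{f0}
\|f_t\|_{L^2(P)}\le C,\qquad\|f_0-h^\perp\|_{L^2(P)}\le Ca .
\end{equation}
Let $U_t$ be the sum of $f_{t-1}$ over the unused records of list $t-1$, and let $O_t$ be its sum over the records filled into list $t$. Then
\begin{equation}\label{dec}
\Sigma_L(f_L)=\Sigma_0(f_0)+\sum_{t=1}^L\Sigma_t(g_t)+\sum_{t=1}^L(O_t-U_t).
\end{equation}
The term $\Sigma_t(g_t)$ is centred and depends only on the labels of step $t$. Its conditional mean given the data is therefore zero.

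\emph{The last sum in \eqref{dec}.} Let $S_j$ and $D_j$ be the supply and the demand of category $j$ at step $t$. Put $\sigma_j^2=R_t[f_{t-1}^2\mid Y_{k(t)}=j]$, so that $\sum_j\nu_{k(t)}(j)\sigma_j^2\le C$. The function $f_{t-1}$ is centred within each category. Hence
\[
\E O_t^2=\sum_j\sigma_j^2\,\E(D_j-S_j)_+\le C\nu_*^{-1}m_te^{-s}\le C\mu^{-4}
\]
and
\[
\E U_t^2-\E O_t^2=\sum_j\sigma_j^2\,\E(S_j-D_j)\le C\big(m_{t-1}e^{\delta_{t-1}}-m_t\big).
\]
Condition on the values of $Y_{k(t)}$ in list $t-1$, on list $t$, and on all later randomization. The unused records still have the law $R_{t-1}$ conditioned on their categories, so $U_t$ has conditional mean zero. The variables $U_{t+1},\dots,U_L$ are determined by the conditioning. Thus the $U_t$ are orthogonal, and
\[
\E\Big(\sum_t(O_t-U_t)\Big)^2\le C\Big(L^2\mu^{-4}+m_0-\mu+\mu\sum_t\delta_t\Big)\le Ca\mu .
\]

\emph{The first term in \eqref{dec}.} Let $Z_1',Z_2',\dots$ be the source and put $N^*=\lfloor W\mu\rfloor\le n/4$. The first $N^*$ source records belong to the data. Let $X$ of them be accepted in Step 2, and let $\Sigma^*$ be the sum of $f_0$ over these $X$ records. The sequence of accepted records is i.i.d.\ with law $R_0$ and is independent of the acceptance indicators. By \eqref{delta},
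\[
\E\big(\Sigma_0(f_0)-\Sigma^*\big)^2=R_0(f_0^2)\,\E|X-m_0|\le C(a\mu+\sqrt\mu)\le Ca\mu .
\]
Given the ordered data, $\Sigma^*$ has mean $\sum_{i\le N^*}(\alpha f_0)(Z_i')$. The function $\alpha f_0-wh^\perp/W$ is centred under $Q$. By \eqref{delta} and \eqref{f0}, its $L^2(Q)$ norm is at most $Ca$.

\emph{Conclusion.} Let $\bar h$ be the average of $h$ over the actual output. The bounds above show that
\[
\E[\bar h\mid\text{ordered data}]=Ph+\frac1{W\mu}\sum_{i\le N^*}(wh^\perp)(Z_i')+\mathcal R,\qquad\E\mathcal R^2\le Ca/\mu .
\]
By \eqref{good}, pilots that are not good add only $C\mu^{-4}$ to $\E\mathcal R^2$. Now average over the random order, which does not increase the second moment of the remainder. The left side becomes $\tilde Ph$. The middle term becomes
\[
\frac{N^*}{W\mu}\cdot\frac1n\sum_{i=1}^n(wh^\perp)(Z_i).
\]
Since $N^*/(W\mu)=1+O(1/\mu)$ and $\mu\ge cn$, the theorem follows.\qed

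\end{document}
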